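\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{A Greedy Proof of the Quantum Speedup for the John Ellipsoid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The John ellipsoid of a convex body is the largest ellipsoid that fits inside it. For a symmetric polytope given by $A\in\R^{n\times d}$, the main theorem of [Li, Song, Yu 2024] states that a quantum computer can find a $(1+\epsilon)$-approximation with $\wt O(\epsilon^{-2}\sqrt{nd})$ row queries in $\wt O(\epsilon^{-2}\sqrt n d^{1.5}+\epsilon^{-3}d^\omega)$ time. Their proof runs a fixed point iteration on top of quantum spectral approximation. We give an elementary proof through a different algorithm: shrink all weights slightly, add a fixed amount of weight to rows whose constraints are now violated, and repeat. Convergence follows from the matrix determinant lemma and the AM--GM inequality, and the only quantum tools are amplitude amplification and amplitude estimation. The argument also lowers the number of queries to $\wt O(\epsilon^{-1}\sqrt{nd})$ and returns the weights as an explicit sparse vector.
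\end{abstract}

\section{Introduction}\label{sec:intro}

By a theorem of John~\cite{john48}, the maximum volume ellipsoid $E^*$ inside a symmetric convex body $P\subseteq\R^d$ satisfies $E^*\subseteq P\subseteq\sqrt d\cdot E^*$. This makes $E^*$ a standard tool for rounding convex bodies, and computing it is equivalent to D-optimal experimental design~\cite{todd16}.

We consider the polytope $P=\{x\in\R^d:-\mathbf 1_n\le Ax\le\mathbf 1_n\}$, where $A\in\R^{n\times d}$ is tall. Cohen, Cousins, Lee and Yang~\cite{ccly19} approximate $E^*$ by repeatedly replacing the row weights with leverage scores and averaging the iterates. Li, Song and Yu~\cite{lsy24} run this iteration with the quantum leverage score algorithm of Apers and Gribling~\cite{ag23}, which brings the dependence on $n$ down to $\sqrt n$. As far as we know, theirs is the only earlier proof of this speedup.

That route depends on a good deal of machinery. The iteration is analyzed through a log-convexity lemma. Each step needs a spectral approximation of a reweighted copy of $A$, and hence recursive sparsification and matrix concentration. Moreover, all $n$ weights change in each step, so they cannot be written down, and each iterate is an oracle that calls the previous one. We therefore ask:
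\begin{center}
\textit{Can the speedup be obtained just by searching for violated constraints?}
\end{center}

\subsection{Our Results}

We show that it can.

\begin{theorem}[Main result, informal version of Theorem~\ref{thm:main}]\label{thm:informal}
For every $\epsilon\in(0,0.5)$, a quantum algorithm finds, with probability $1-1/\poly(n)$, an ellipsoid $E$ with the following guarantees.
\begin{itemize}
\item $\frac1{\sqrt{1+\epsilon}}E\subseteq P\subseteq\sqrt{(1+\epsilon)d}\cdot E$.
\item $\vol(\frac1{\sqrt{1+\epsilon}}E)\ge e^{-\epsilon d}\vol(E^*)$.
\item The running time is $\wt O(\epsilon^{-2}\sqrt nd^{1.5}+\epsilon^{-1}d^\omega+\epsilon^{-3}d^2)$.
\item The number of row queries is $\wt O(\epsilon^{-1}\sqrt{nd})$.
\end{itemize}
\end{theorem}

Since $\omega\ge2$, this contains the main theorem of~\cite[Theorems~1.1 and~5.7]{lsy24}.

The algorithm works in rounds. A round shrinks the weights once and afterwards only adds weight. During the additions the ellipsoid only gets smaller, so a satisfied constraint stays satisfied. A determinant computation shows that there are $\wt O(1/\epsilon)$ rounds with at most $4d$ additions each, whichever violated constraints are chosen. It therefore suffices to sample violated constraints until none is left. The weights remain sparse, so we know the current ellipsoid exactly. No matrix is ever approximated, and the proof needs no matrix concentration, no averaging of iterates and no implicitly stored weights.

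Explicit weights also make the running time easy to audit. The time analysis in~\cite{lsy24} does not charge for the nested oracle calls that evaluate an iterate, and we do not see how to fit them into the stated bound. Here there are no such calls.

\paragraph{Roadmap.}
Section~\ref{sec:related} credits the ideas that we borrow. Section~\ref{sec:prelim} lists the standard tools, and Section~\ref{sec:problem} turns the geometric goal into a condition on weights. Section~\ref{sec:main} contains the algorithm and its analysis. Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\subsection{John Ellipsoid Computation}
The fixed point method of~\cite{ccly19} was accelerated in~\cite{syyz22,wy24}, and the high-accuracy regime is studied in~\cite{lyj26}. Our iteration is closer to the older methods of Wynn~\cite{wynn70} and Khachiyan~\cite{kha96}. These rescale the weights and add one most violated row per step, and they yield sparse solutions~\cite{ky05,todd16}. The rule of keeping a row when its score exceeds one, and counting the kept rows with a determinant, is taken from the one-pass coreset of Woodruff and Yasuda~\cite{wy22}, which loses a logarithmic factor. What we add is to alternate such passes with a small shrinking step, and to show that this reaches accuracy $1+\epsilon$ in $\wt O(1/\epsilon)$ passes.

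\subsection{Sampling and Quantum Search}
Sampling violated constraints goes back to Clarkson~\cite{cla95}, and Objois and Vladu~\cite{ov25} combine it with Grover search for linear programs. Lemma~\ref{lem:halving} adapts the sample-and-prune argument of Kumar, Moseley, Vassilvitskii and Vattani~\cite{kmvv15}. Its initialization case is the symmetry argument of Cohen et al.~\cite{clm15}. Estimating scores by random projections is due to Spielman and Srivastava~\cite{ss11}, and~\cite{ag23} use such estimates inside Grover search. We read the projections with amplitude estimation, which saves a factor $1/\epsilon$. Lemma~\ref{lem:batch} is block elimination~\cite{bh74} with pivots accepted or skipped along the way, as in~\cite{ms04}.

\section{Preliminary}\label{sec:prelim}

\subsection{Notations}
The matrix $A\in\R^{n\times d}$ has rank $d$ and rows $a_1^\top,\dots,a_n^\top$. For $w\in\R^n_{\ge0}$ we put $M(w):=\sum_iw_ia_ia_i^\top=A^\top\diag(w)A$. We write $\preceq$ for the positive semidefinite order, $M^+$ for the pseudoinverse, and $\omega$ for the exponent of matrix multiplication. The notation $\wt O$ hides powers of $\log(n/\epsilon)$.

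\subsection{Basic Tools}
Products and inverses of $d\times d$ matrices take $\wt O(d^\omega)$ time~\cite{bh74}. For $M,M'\succ0$ we use the matrix determinant lemma and the AM--GM inequality for eigenvalues:
\[
\det(M+taa^\top)=(1+t\,a^\top M^{-1}a)\det M,
\qquad
\det(M^{-1}M')^{1/d}\le\tfrac1d\tr(M^{-1}M').
\]

\begin{fact}[Block elimination]\label{fact:factor}
Given a $d\times d$ matrix $M\succeq0$, in $\wt O(d^\omega)$ time one can find an invertible matrix $X=(X_1\ X_0)$ with $X^\top MX=\diag(I,0)$, where $X_1$ has $\rank M$ columns.
\end{fact}
\begin{proof}
Split $M$ into four blocks of half the size, and recursively find $(Y_1\ Y_0)$ for $M_{11}$. As $M\succeq0$, the columns of $M_{12}$ lie in the range of $M_{11}$, so one elimination step turns $M$ into $\diag(M_{11},M_{22}-M_{21}Y_1Y_1^\top M_{12})$. Now recurse on the second block.
\end{proof}

\subsection{Scores}
\begin{definition}[Score]
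The score of row $i$ is $f_i(w):=\inf\{\lambda\ge0:a_ia_i^\top\preceq\lambda M(w)\}$.
\end{definition}
The score equals $a_i^\top M(w)^+a_i$ if $a_i$ is in the range of $M(w)$, and it is $\infty$ otherwise. By definition, \emph{adding weight never increases a score}. If all scores are finite, then $M(w)\succ0$.

\subsection{Tools from Quantum Computing}
As in~\cite{ag23,lsy24}, we query rows of $A$ in superposition and have a memory that is written classically and read quantumly. A row query takes $O(d)$ time. Like~\cite{lsy24}, we do not track bit precision: an operation on real numbers, including drawing a Gaussian, takes unit time. We use two results of Brassard, H{\o}yer, Mosca and Tapp.

\begin{lemma}[Amplitude amplification, Section~2 of~\cite{bhmt02}]\label{lem:amplify}
Let the accepting part of the output state of a circuit $U$ have norm $\sin\theta$, with $0<\theta\le\pi/2$. For any odd $q$, a circuit of $q$ calls to $U$ or $U^{-1}$, interleaved with reflections, multiplies this part by $\sin(q\theta)/\sin\theta$.
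\end{lemma}

\begin{lemma}[Amplitude estimation, Theorem~12 of~\cite{bhmt02} with a median of repetitions]\label{lem:estimate}
The mean of a function $[J]\to\{0,1\}$ can be estimated to additive error $\delta$, with failure probability at most $\rho$, by a circuit that evaluates it $O(\delta^{-1}\log(1/\rho))$ times.
\end{lemma}

\section{Problem Formulation}\label{sec:problem}

For $Q\succ0$ let $E(Q):=\{x:x^\top Qx\le1\}$. Its volume is proportional to $(\det Q)^{-1/2}$. By Cauchy--Schwarz, $E(Q)\subseteq P$ if and only if $a_i^\top Q^{-1}a_i\le1$ for all $i$. Since $P$ is symmetric, $E^*=E(Q^*)$ for some $Q^*\succ0$. From now on, $\eta:=\epsilon/20$.

\begin{definition}[Cover]
A vector $w\in\R^n_{\ge0}$ is a cover if $f_i(w)\le1+\eta$ for all $i\in[n]$.
\end{definition}

We track the excess weight and the normalized log-determinant,
\[
u(w):=\frac{\|w\|_1}{d}-1,\qquad D(w):=\frac1d\ln\frac{\det M(w)}{\det Q^*}.
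\]
The next lemma, a form of~\cite[Lemma~2.3]{ccly19}, shows that our goal is a cover with $u(w)\le\epsilon$.

\begin{lemma}[Covers give roundings]\label{lem:geometry}
If $w$ is a cover and $E=E(M(w))$, then
\[
\tfrac1{\sqrt{1+\eta}}E\subseteq P\subseteq\sqrt{\|w\|_1}\cdot E
\qquad\text{and}\qquad
-\eta\le D(w)\le u(w).
\]
\end{lemma}
\begin{proof}
The first inclusion is the criterion above for $Q=(1+\eta)M(w)$. Since $E^*$ has maximum volume, it also gives $D(w)\ge-\ln(1+\eta)\ge-\eta$. The second inclusion holds because $x^\top M(w)x=\sum_iw_i(a_i^\top x)^2\le\|w\|_1$ on $P$. Finally,
\[
1+D(w)\le e^{D(w)}\le\frac1d\sum_{i=1}^nw_i\,a_i^\top(Q^*)^{-1}a_i\le1+u(w),
\]
where the second step is AM--GM and the third uses $E^*\subseteq P$.
\end{proof}

\section{Main Algorithm}\label{sec:main}

Algorithm~\ref{alg:main} adds weight by \emph{offering} an index $i$ to one of two rules.
\begin{itemize}
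\item \textsc{Start} always accepts $i$ and adds $1$ to $w_i$. It is used only to find the first cover.
\item \textsc{Greedy} accepts $i$ if currently $f_i(w)>1$, and in that case adds $2\eta$ to $w_i$.
\end{itemize}
We first bound the number of rounds by a deterministic argument. We then build the sampler, show that \textsc{Cover} returns a cover, and add up the costs.

\begin{algorithm}[ht]
\caption{Shrink and cover}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{ApproxJE}{$A,\epsilon$}
\State $w\gets\textsc{Cover}(0,\textsc{Start})$
\While{$\|w\|_1>(1+\epsilon)d$}
\State $w\gets\textsc{Cover}((1-\eta)w,\textsc{Greedy})$ \Comment{One round}
\EndWhile
\State \Return $w$
\EndProcedure
\Procedure{Cover}{$w$, rule}
\State $L\gets\lfloor\log_2n\rfloor+1$, \ $\delta\gets\eta/L$, \ $k\gets\lceil C\log(n/\epsilon)\rceil$ \Comment{$C$ is a large constant}
\For{$s=0\to L-1$} \Comment{One stage}
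\State $N\gets n/2^s$, \ $\tau\gets1+s\delta$, \ $m\gets\lceil400\min\{N,4d\}\rceil$
\State Draw a list of $km$ indices by Lemma~\ref{lem:sample}, with parameters $w,\tau,\delta,N$
\State Offer them to the rule one after another, updating $w$ \Comment{Lemma~\ref{lem:batch}}
\EndFor
\State \Return $w$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Greedy Iteration}

Let $\Phi:=u-D$. By Lemma~\ref{lem:geometry}, every cover satisfies
\begin{align}\label{eq:phi}
0\le\Phi(w)\le u(w)+\eta.
\end{align}

\begin{lemma}[One round]\label{lem:round}
Let $w$ be a cover, and obtain $w'$ from $(1-\eta)w$ by offering any finite sequence of indices to \textsc{Greedy}. Then
\begin{enumerate}
\item every accepted index $i$ has $f_i(w')\le1$;
\item at most $4d$ offers are accepted;
\item $\Phi(w')\le\Phi(w)-\eta\,(u(w)-9\eta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $i$ is accepted, then $M(w')\succeq(\frac{1-\eta}{1+\eta}+2\eta)a_ia_i^\top\succeq a_ia_i^\top$. This is Part~1.

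Let $bd$ be the number of accepted offers, and let $M_0:=(1-\eta)M(w)$. We have
\begin{align}\label{eq:det}
(1+2\eta)^b\le\det(M_0^{-1}M(w'))^{1/d}\le\frac1d\tr(M_0^{-1}M(w'))\le1+2\eta b\cdot\frac{1+\eta}{1-\eta},
\end{align}
where the first step applies the determinant lemma to each acceptance, the second is AM--GM, and the third holds because $w$ is a cover. The right side equals $1+2\eta b+4\eta^2b/(1-\eta)$. If $b\ge2$, the left side is at least $1+2\eta b+2\eta^2b(b-1)$, so $b-1\le2/(1-\eta)<3$. This is Part~2.

For Part~3, counting weight gives $u(w')-u(w)=\eta(2b-1)-\eta u(w)$. On the other hand,
\[
D(w')-D(w)\ge\ln(1-\eta)+b\ln(1+2\eta)\ge-\eta-\eta^2+b(2\eta-2\eta^2)\ge\eta(2b-1)-9\eta^2,
\]
where the first step is the first inequality of Eq.~\eqref{eq:det} and the last uses $b\le4$. Subtracting cancels the term $\eta(2b-1)$.
\end{proof}

\begin{lemma}[Number of rounds]\label{lem:rounds}
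Suppose that the first cover has total weight $\kappa d$. As long as the calls to \textsc{Cover} return covers, Algorithm~\ref{alg:main} performs at most $1+\frac2\eta\ln(\kappa/\eta^2)$ rounds.
\end{lemma}
\begin{proof}
Each round starts with $u>20\eta$, so $u-9\eta\ge(u+\eta)/2\ge\max\{\Phi/2,\eta\}$ by Eq.~\eqref{eq:phi}. By Lemma~\ref{lem:round}, the round lowers $\Phi$ by at least $\max\{\eta\Phi/2,\eta^2\}$. Initially $\Phi\le\kappa$, so $\Phi\le\kappa e^{-\eta t/2}$ after $t$ rounds. Since $\Phi$ stays nonnegative, another round is possible only if this is at least $\eta^2$.
\end{proof}

\subsection{Quantum Sampling of Violated Rows}

\begin{lemma}[Sampler]\label{lem:sample}
Let $M(w)$ be given, let $1\le\tau<\tau+\delta\le2$ and $1\le N\le n$, and suppose that at most $N$ rows have score above $\tau$. After a classical preprocessing that takes $\wt O(d^\omega+\delta^{-2}d^2)$ time and fails with probability at most $2^{-k}$, we can draw independent indices from a fixed distribution on $[n]$ such that
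\begin{itemize}
\item each row with score above $\tau+\delta$ has probability at least $1/(100N)$;
\item a draw takes $O(\sqrt{n/N})$ row queries and $\wt O(\delta^{-1}d\sqrt{n/N})$ time.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Testing one row.} Apply Fact~\ref{fact:factor} to $M(w)$. Then $f_i(w)=\infty$ if $X_0^\top a_i\ne0$, and $f_i(w)=\|X_1^\top a_i\|_2^2$ otherwise. Store $z_0=X_0g_0$ and $z_j=X_1g_j$ for $j\in[J]$, where the $g_j$ are independent standard Gaussian vectors and $J=\Theta(\delta^{-2}(k+\log n))$. This is the preprocessing.

Almost surely, $a_i^\top z_0\ne0$ exactly for the rows of infinite score. For the other rows, $a_i^\top z_j\sim\mathcal N(0,f_i(w))$. Let $h(t):=\Pr[|\mathcal N(0,t)|>1]$. This function is increasing, and $h'(t)=(2\pi t^3)^{-1/2}e^{-1/(2t)}>1/12$ on $[1,2]$, so $h(\tau+\delta)\ge h(\tau)+\delta/12$. By Hoeffding's inequality and a union bound, with probability $1-2^{-k}$ the fraction of $j\in[J]$ with $|a_i^\top z_j|>1$ is within $\delta/100$ of $h(f_i(w))$ for every row of finite score.

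The test reads $a_i$ and estimates this fraction to within $\delta/100$ by Lemma~\ref{lem:estimate}, with $\rho=1/(2n)$. It accepts if $a_i^\top z_0\ne0$ or the estimate exceeds $h(\tau)+\delta/24$. This takes one query and $\wt O(1/\delta)$ inner products. Except with probability $\rho$, the test accepts a row of score above $\tau+\delta$ and rejects a row of score at most $\tau$.

\emph{Amplifying.} Run the test on a uniform superposition of indices. It accepts with probability $\sin^2\theta\le\beta:=\min\{1,2N/n\}$. Apply Lemma~\ref{lem:amplify} with the largest odd $q\le\beta^{-1/2}$, and measure the index. As $q\theta\le\frac\pi2q\sin\theta\le\frac\pi2$, we have $\sin(q\theta)\ge\frac{2q}\pi\sin\theta$. Also $q^2\ge1/(9\beta)\ge n/(18N)$. Hence a row of score above $\tau+\delta$ appears with probability at least
\[
\frac1{2n}\cdot\frac4{\pi^2}\cdot\frac n{18N}\ge\frac1{100N}.\qedhere
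\]
\end{proof}

\subsection{Halving Lemma}

\begin{lemma}[Halving]\label{lem:halving}
The call $\textsc{Cover}(0,\textsc{Start})$ returns a cover with probability at least $1-2L\cdot2^{-k}$. So does $\textsc{Cover}((1-\eta)w,\textsc{Greedy})$, for every cover $w$.
\end{lemma}
\begin{proof}
We claim that after $s$ stages, at most $n/2^s$ rows have score above $1+s\delta$. This is trivial for $s=0$, and for $s=L$ it says that we have a cover.

Assume the claim at the start of a stage, and fix a successful preprocessing. Call a row \emph{heavy} while its score exceeds $\tau+\delta$. There are at most $N$ heavy rows at first, and no row becomes heavy later. We must show that at most $N/2$ remain at the end.

Cut the list into $k$ blocks of $m$ draws. Fix one block, condition on the earlier blocks, and let $p$ be the probability that more than $N/2$ rows are heavy after it. Call a draw a \emph{hit} if it is heavy when it is offered. Before any given draw of the block, more than $N/2$ rows are heavy with probability at least $p$. The draw is independent of the earlier ones, so by Lemma~\ref{lem:sample} \emph{every} draw of the block is a hit with probability at least $p/200$. We now bound hits from above.
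\begin{itemize}
\item Under either rule a hit is accepted, and its score is then at most $1$ (for \textsc{Greedy}, by Lemma~\ref{lem:round}). So there are at most $N$ hits, and $p/200\le N/m$.
\item Under \textsc{Greedy} there are at most $4d$ hits by Lemma~\ref{lem:round}, so $p/200\le4d/m$.
\item Under \textsc{Start}, let $v_1,\dots,v_m$ be the rows drawn in the block and $G:=\sum_jv_jv_j^\top$. If the last draw is a hit, then $v_mv_m^\top\not\preceq G-v_mv_m^\top$, that is, $v_m^\top G^+v_m>1/2$. The $m$ numbers $v_j^\top G^+v_j$ are identically distributed and sum to $\rank G\le d$. Markov's inequality gives $p/200\le2d/m$.
\end{itemize}
Under both rules, $p\le200\min\{N,4d\}/m\le1/2$. Thus more than $N/2$ heavy rows survive all $k$ blocks with probability at most $2^{-k}$. A union bound over the $L$ stages and their preprocessings completes the proof.
\end{proof}

\subsection{Running Time and Main Result}

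Handling $d$ offers by separate rank-one updates would take $d^3$ time. Splitting the list in half avoids this.

\begin{lemma}[Processing a list]\label{lem:batch}
Given $M(w)$ and a list of $r=\wt O(d)$ rows, either rule can be applied to the list in order, and $M(w)$ updated, in $\wt O(d^\omega)$ time. For \textsc{Greedy} we assume $M(w)\succ0$.
\end{lemma}
\begin{proof}
Once the accepted rows are known, the update is one matrix product. For \textsc{Greedy}, stack the list into a matrix $R$ and compute $K=RM(w)^{-1}R^\top$. We find the accepted rows from $K$ alone. If $r=1$, accept when $K>1$. Otherwise, recurse on the principal submatrix of the first half to find its accepted positions $B$. By the Woodbury identity, the matrix for the second half $S$ is then
\[
R_S\big(M(w)+2\eta R_B^\top R_B\big)^{-1}R_S^\top=K_{SS}-K_{SB}\big(\tfrac1{2\eta}I+K_{BB}\big)^{-1}K_{BS},
\]
and we recurse on it. The time satisfies $t(r)=2t(r/2)+\wt O(r^\omega)$, so $t(r)=\wt O(r^\omega)$.
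\end{proof}

\begin{theorem}[Main result]\label{thm:main}
Let $A\in\R^{n\times d}$ have rank $d$, let $P=\{x:-\mathbf 1_n\le Ax\le\mathbf 1_n\}$ have John ellipsoid $E^*$, and let $\epsilon\in(0,0.5)$. With probability $1-1/\poly(n)$, Algorithm~\ref{alg:main} returns $w\in\R^n_{\ge0}$, as a list of $\wt O(d/\epsilon)$ nonzero entries, such that $E=\{x:x^\top A^\top\diag(w)Ax\le1\}$ satisfies
\begin{itemize}
\item $\frac1{\sqrt{1+\epsilon}}E\subseteq P\subseteq\sqrt{(1+\epsilon)d}\cdot E$;
\item $\vol(\frac1{\sqrt{1+\epsilon}}E)\ge e^{-\epsilon d}\vol(E^*)$.
\end{itemize}
It uses $\wt O(\epsilon^{-1}\sqrt{nd})$ row queries and $\wt O(\epsilon^{-2}\sqrt nd^{1.5}+\epsilon^{-1}d^\omega+\epsilon^{-3}d^2)$ time.
\end{theorem}
\begin{proof}
\emph{Correctness.} The first call to \textsc{Cover} makes at most $1600Lkd$ offers, so $\kappa=\wt O(1)$, and the bound of Lemma~\ref{lem:rounds} is at most some integer $T=\wt O(1/\epsilon)$. By Lemma~\ref{lem:halving}, the probability that one of the first $T+2$ calls fails is at most $2L(T+2)2^{-k}$. This is at most $n^{-c}$ for any prescribed constant $c$, once $C$ is large enough. If none fails, the algorithm stops within $T$ rounds at a cover with $u(w)\le\epsilon$ and at most $\wt O(d)+4dT$ nonzero entries. Lemma~\ref{lem:geometry} gives both inclusions and $D(w)\le\epsilon$. Therefore
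\[
\frac{\vol(E/\sqrt{1+\epsilon})}{\vol(E^*)}=(1+\epsilon)^{-d/2}e^{-dD(w)/2}\ge e^{-\epsilon d}.
\]

\emph{Cost.} We store $M(w)$ and the nonzero entries of $w$. Shrinking them takes $\wt O(d^2+d/\epsilon)$ time per round. Since $\min\{N,4d\}\sqrt{n/N}\le2\sqrt{nd}$, Lemmas~\ref{lem:sample} and~\ref{lem:batch} show that a stage, including reading the drawn rows, takes $\wt O(\sqrt{nd})$ queries and
\[
\wt O(\epsilon^{-1}d\sqrt{nd}+d^\omega+\epsilon^{-2}d^2)
\]
time. There are at most $L(T+1)=\wt O(1/\epsilon)$ stages. To make the bounds hold on failing runs too, abort any run that exceeds them or calls \textsc{Greedy} with a singular $M(w)$.
\end{proof}

The test in Lemma~\ref{lem:sample} keeps one row in a quantum register. If the row must instead be read again for each inner product, the time is unchanged and the number of queries is $\wt O(\epsilon^{-2}\sqrt{nd})$, which is still the bound of~\cite{lsy24}.

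\section{Conclusion}\label{sec:conclusion}

The quantum speedup for the John ellipsoid does not require spectral approximation. A greedy iteration needs only to find violated constraints, and its exact, sparse iterates save a factor $1/\epsilon$ in queries. We have not revisited the Kronecker product extension in~\cite[Section~6]{lsy24}, which calls the main algorithm as a subroutine. We leave open whether $\wt O(\sqrt{nd/\epsilon})$ queries suffice, which is what Grover search would spend on finding $\wt O(d/\epsilon)$ rows marked in advance.

\end{document}
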